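# How Flexible Can Low-Coherence Frames Be? A Sharp Entropy Law at High Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-equiangular frames (QEFs) were proposed as a flexible substitute for equiangular tight frames. We measure how much freedom a coherence constraint leaves. Consider $N$ unit vectors in $\mathbb R^n$ with $N/n\to\infty$ and $\log N=o(\log^2 n)$, and put $\mu_*=\sqrt{2\log(N/n)/n}$. For fixed $0<\theta\le1$, every frame of coherence at most $\theta\mu_*$ lies, column by column, within squared distance $\theta+o(1)$ of one of $e^{o(nN)}$ fixed matrices, and this radius is optimal. As a consequence, a uniformly random frame has such coherence with probability $\theta^{nN/2}e^{o(nN)}$, and we find the exact exponential growth rate of the number of sign matrices that do. For QEFs whose tolerance is a bounded multiple of the Welch bound, the radius tends to zero. Finally, a centered algorithm with Gaussian input, whose Lipschitz constant is at most a small power of $\min(N/n,n)$, gets a constant factor below $\mu_*$ only with exponentially small probability.

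## I. Introduction

Frames of small coherence are basic tools in coding, communications and compressive sensing. Equiangular tight frames meet the Welch bound [2], [3], but they exist only for special sizes. Shi, Zhang and Wang [1] therefore introduced QEFs, whose correlations need only be close to that bound. They argued that this leaves much more freedom, and they analyzed a model in which the Gram entries are perturbed independently. Two questions remain. First, independent perturbations do not preserve the rank, so how much randomness can an actual frame of low coherence carry? Second, as they point out, numerical constructions such as [4], [5] come with no guarantee of optimality. How far can such methods go?

In this paper we address both questions at high redundancy. Independent random vectors have coherence about $2\sqrt{\log N/n}$ [6], whereas algebraic codes achieve $O(n^{-1/2})$ for polynomial $N$ [7]. We prove that there is a sharp transition between the two at $\mu_*=\sqrt{2\log(N/n)/n}$. At this level a frame can still be almost completely random. At level $\theta\mu_*$, only a fraction $\theta$ of each vector's energy can be free.

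The closest counting results we know concern Hadamard matrices [8] and error-correcting codes of unrestricted size [9]. The inequalities of [10], [11] keep the inner product of two high-entropy vectors from concentrating in a short interval. We need instead a lower bound on its far tail, with the right variance.

Our proof builds on several earlier ideas. Low-entropy decompositions into concentrated measures appear in [12], [13], and we obtain ours from the concave-envelope description of strong data processing [14]. Inner products of independent log-concave vectors are known to be nearly Gaussian [15]. We prove a Laplace-transform analogue using [16], and apply it through the four-cycle test of [17]. The covering algorithm is a weighted form of the Kleitman–Winston method [18]. The binary construction adapts the Lovett–Meka walk [22]. The use of stability to limit algorithms is surveyed in [23].

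Section II gives the definitions and the results. Section III proves the covering theorem, and Section IV derives its consequences and shows that it is sharp.

Throughout, $\log$ is natural, $|x|$ is the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$ for matrices. We write $H$, $h$ and $D$ for Shannon, differential and relative entropy, and $h_2$ for binary entropy in bits. The symbols $Z,Z'$ denote independent standard Gaussian vectors in $\mathbb R^n$, independent of everything else. We put
$$\rho=N/n,\qquad R=\min(\rho,n).$$

## II. Low-Coherence Frames and Their Entropy

### A. Definitions

**Definition 1** ([1]). A frame $\Phi=(\phi_1,\dots,\phi_N)\in\mathbb R^{n\times N}$ is a *QEF with tolerance $\varepsilon$* if
$$\big||\phi_i|^2-1\big|\le\varepsilon,\qquad \big||\langle\phi_i,\phi_j\rangle|-\mu_E\big|\le\varepsilon\quad(i\ne j),$$
where $\mu_E=\sqrt{\frac{N-n}{n(N-1)}}$ is the Welch bound.

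**Definition 2.** For $0<\theta\le1$, let $\mathcal F_\theta$ be the set of real $n\times N$ matrices with unit columns such that
$$\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|\le\theta\mu_*,\qquad \mu_*=\sqrt{\frac{2\log\rho}{n}}.$$

### B. The entropy law

**Theorem 1.** *For every $0<\gamma<1$ there is $R_0$ with the following property. Suppose that $R\ge R_0$, $\log N\le\log^2n$ and $0<\theta\le1$. Then there is a set $\mathcal M$ of at most*
$$\exp\big(nNR^{-\gamma/300}\big)$$
*matrices, with columns in the unit ball, such that every $\Phi\in\mathcal F_\theta$ satisfies*
$$\max_i|\phi_i-m_i|^2\le(1+\gamma)\theta$$
*for some $M=(m_1,\dots,m_N)\in\mathcal M$.*

For $0\le v\le1$, write
$$\operatorname{ent}(v)=h_2\Big(\frac{1-\sqrt{1-v}}2\Big).$$
This is the entropy of a random sign of variance $v$.

**Theorem 2.** *Fix $0<\theta\le1$, and let $N/n\to\infty$ with $\log N=o(\log^2n)$.*

*(a) If the columns of $\Phi$ are independent and uniform on the unit sphere, then*
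$$\frac1{nN}\log\mathbb P(\Phi\in\mathcal F_\theta)\to\frac12\log\theta .$$

*(b) The number of matrices in $\mathcal F_\theta$ with all entries $\pm n^{-1/2}$ is*
$$2^{(\operatorname{ent}(\theta)+o(1))nN}.$$

*(c) If $G$ has independent $\mathcal N(0,1/n)$ entries, then*
$$\frac1N\,\mathbb E\max_{\Phi\in\mathcal F_\theta}\langle\Phi,G\rangle\to\sqrt\theta .$$

**Theorem 3.** *Fix $0<\gamma<1$, and suppose that $R$ is sufficiently large and $\log N\le\log^2n$. Let $g$ be a standard Gaussian vector of any dimension. Let $\mathcal A$ be a map into $\mathbb R^{n\times N}$ with $\mathbb E\mathcal A(g)=0$ and*
$$\|\mathcal A(x)-\mathcal A(y)\|_F\le L|x-y|/\sqrt n\quad\text{for all }x,y,$$
*where $0<L\le R^{\gamma/1000}$. Then*
$$\mathbb P\big(\mathcal A(g)\in\mathcal F_{1-\gamma}\big)\le\exp\big(-\gamma^2nN/(4L^2)\big).$$

*Remark 1.* Fix $\eta$, and consider QEFs with $\varepsilon\le\eta\mu_E$, as $R\to\infty$ with $\log N\le\log^2n$. After their columns are normalized, they lie in $\mathcal F_\theta$ with $\theta=(1+\eta+o(1))/\sqrt{2\log\rho}$. Theorem 1 is uniform in $\theta$. Hence all of them lie, column by column, within distance $O_\eta((\log\rho)^{-1/4})$ of one of $e^{o(nN)}$ matrices. In particular, only $2^{o(nN)}$ of them have entries $\pm n^{-1/2}$. In this near-Welch regime we prove upper bounds only.

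*Remark 2.* Part (a) shows that the squared radius $\theta$ in Theorem 1 cannot be lowered. Part (b) counts binary codes with $N$ labeled words whose distances all lie within $\frac\theta2\sqrt{2n\log\rho}$ of $n/2$. Part (c) at $\theta=1$ says that coherence $\mu_*$ can be reached by moving the columns of a Gaussian matrix by $o(1)$ on average.

*Remark 3.* In Theorem 3, the map that returns the random starting frame $g/\sqrt n$ has $L=1$, and every odd map is centered. Normalizing columns of length at least $1/2$ agrees with an odd $2$-Lipschitz map. The theorem therefore covers up to $c\log R$ iterations of odd updates with a common Lipschitz bound, where $c>0$ depends on that bound and on $\gamma$. Such methods stay a factor $(1-\gamma)\sqrt{2\log\rho}$ above the Welch bound, even with exponentially many restarts. We do not verify the Lipschitz hypothesis for the particular iterations of [4], [5].

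## III. The Proof of Theorem 1

We first show that a measure which gives little mass to every small ball has inner products with at least Gaussian tails. A covering algorithm then turns this into the theorem.

### A. Regular measures

Call a centered random vector $U$ *regular* if $\operatorname{Cov}U\succeq I$ and
$$\log\mathbb Ee^{F(U)-\mathbb EF(U)}\le\operatorname{Lip}(F)^2, \tag{1}$$
$$\operatorname{Var}F(U)\le2\,\mathbb E|\nabla F(U)|^2, \tag{2}$$
for all Lipschitz $F$ in (1) and all smooth square-integrable $F$ in (2). Applying these to one summand at a time shows that $k^{-1/2}(U_1+\dots+U_k)$ is regular for independent copies $U_j$ of $U$.

Let $\mathbb B=\{x:|x|\le\sqrt n\}$ and $0<t\le1$. A finitely supported probability measure $\nu$ on $\mathbb B$, with mean $m$ and covariance $\Sigma$, is *$t$-regular* if $U=\sqrt t(x-m)+Z$ is regular for $x\sim\nu$. In that case
$$\Sigma\preceq I/t,\qquad \mathbb P\Big(t\,\big||x-m|^2-\operatorname{tr}\Sigma\big|>8\sqrt n\Big)\le\frac14 . \tag{3}$$
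The first bound is (2) for linear $F$. The second follows from Chebyshev's inequality and
$$\operatorname{Var}(t|x-m|^2)\le\operatorname{Var}|U|^2\le8\,\mathbb E|U|^2\le16n .$$

**Lemma 1.** *Let $0<t\le1$. Every finitely supported probability measure $w$ on $\mathbb B$ is a finite mixture $\sum_u\alpha_u\nu_u$ of $t$-regular measures with $\sum_u\alpha_uD(\nu_u\|w)\le tn$.*

*Proof.* For a probability measure $\pi$ on the support of $w$, let $p_\pi$ be the density of $\sqrt t\,x+Z$ with $x\sim\pi$. Then $0\le h(p_\pi)-h(Z)\le tn/2$. Put
$$\Psi(\pi)=H(\pi)-2h(p_\pi).$$
Choose a finite mixture $w=\sum\alpha_u\nu_u$, with all $\alpha_u>0$, that maximizes $\sum\alpha_u\Psi(\nu_u)$. One exists by continuity and Carathéodory's theorem. Comparison with the trivial mixture gives
$$\sum\alpha_uD(\nu_u\|w)=H(w)-\sum\alpha_uH(\nu_u)\le tn .$$

The concave envelope of $\Psi$ has a supporting affine function $\ell\ge\Psi$ at the interior point $w$. Necessarily $\ell(\nu_u)=\Psi(\nu_u)$ for every $u$. Fix $\nu=\nu_u$. For $\pi\ll\nu$,
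$$\Psi(\pi)-\ell(\pi)=\ell_1(\pi)-D(\pi\|\nu)+2D(p_\pi\|p_\nu),$$
where $\ell_1$ is affine. The left side has its maximum, zero, at $\nu$, and both divergences vanish there to second order. Since $\nu$ is interior to the simplex on its own support, $\ell_1=0$ on that simplex. Hence
$$2D(p_\pi\|p_\nu)\le D(\pi\|\nu)\qquad(\pi\ll\nu). \tag{4}$$

To prove (1), let $F$ be $1$-Lipschitz. Put $f(x)=\mathbb EF(\sqrt t\,x+Z)$ and $c(\lambda)=\log\mathbb E_\nu e^{\lambda f}$. Gaussian concentration gives
$$\log\int e^{\lambda F}p_\nu\le c(\lambda)+\lambda^2/2. \tag{5}$$
The variational formula for relative entropy then gives $D(p_\pi\|p_\nu)\ge\lambda\mathbb E_\pi f-c(\lambda)-\lambda^2/2$. By (4),
$$c(2\lambda)=\sup_\pi\{2\lambda\mathbb E_\pi f-D(\pi\|\nu)\}\le2c(\lambda)+\lambda^2 .$$
Divide by $2\lambda>0$ and iterate towards zero. This gives $c(\lambda)\le\lambda\mathbb E_\nu f+\lambda^2/2$, and (5) yields (1).

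To prove (2), expand (4) to second order at $\pi=\nu$. We obtain $\operatorname{Var}\mathbb E[\varphi(x)\mid U]\le\frac12\operatorname{Var}\varphi(x)$ for every $\varphi$. The adjoint operator has the same norm, so
$$\operatorname{Var}\mathbb E[F(U)\mid x]\le\tfrac12\operatorname{Var}F(U).$$
Thus $\operatorname{Var}F(U)\le2\,\mathbb E\operatorname{Var}(F(U)\mid x)$, and the Gaussian Poincaré inequality gives (2). ∎

### B. The Laplace transform of an inner product

We use the following theorem of Courtade, Fathi and Pananjady [16]. If $X$ is centered in $\mathbb R^n$, with identity covariance and Poincaré constant $C_P$, then the normalized sum of $k$ independent copies of $X$ has squared $W_2$ distance at most $n(C_P-1)/k$ from the standard Gaussian.

**Lemma 2.** *Let $U,V$ be independent and regular, and put $\Theta=\operatorname{tr}(\operatorname{Cov}U\operatorname{Cov}V)$. For $|s|\le1/512$,*
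$$\log\mathbb Ee^{s\langle U,V\rangle}=\tfrac12s^2\Theta+O\big(n|s|^{8/3}+e^{-n}\big),$$
*with an absolute implied constant.*

*Proof.* For a centered vector $X$ satisfying (1), let $\Lambda_X(v)=\log\mathbb Ee^{\langle v,X\rangle}$. This function is convex, and $0\le\Lambda_X(v)\le|v|^2$. Hence $|\nabla\Lambda_X(v)|\le4|v|$.

We claim that if $Y$ is also centered and satisfies (1), and if $j\ge1$ and $jr^2\le1/32$, then
$$\log\mathbb Ee^{j\Lambda_X(rY)}=j\,\mathbb E\Lambda_X(rY)+O(j^2r^4n+e^{-n}). \tag{6}$$
The lower bound is Jensen's inequality. For the upper bound, put $F(y)=\Lambda_X(ry)$ and
$$F_0(y)=\inf_{y'}\{F(y')+24r^2\sqrt n\,|y-y'|\}.$$
Then $F_0$ is $24r^2\sqrt n$-Lipschitz, $0\le F_0\le F$, and $F_0=F$ for $|y|\le6\sqrt n$. Also
$$\mathbb Ee^{|Y|^2/8}=\mathbb Ee^{\langle Y,Z\rangle/2}\le\mathbb Ee^{|Z|^2/4}=2^{n/2}.$$
Consequently,
$$\mathbb Ee^{2j(F-F_0)(Y)}\le1+\mathbb E\big[e^{|Y|^2/16}1_{|Y|>6\sqrt n}\big]\le1+e^{-n}.$$
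The Cauchy–Schwarz inequality and (1), applied to $2jF_0$, prove (6).

Now take $s\ne0$, $k=\lceil|s|^{-4/3}\rceil$ and $r=s\sqrt k$, so that $r^2\le1/32$. Let $\bar U$ be the normalized sum of $k$ copies of $U$. Then
$$\mathbb Ee^{k\Lambda_U(sV)}=\mathbb Ee^{r\langle\bar U,V\rangle}=\mathbb Ee^{\Lambda_V(r\bar U)}.$$
Applying (6) to both ends, and also with $j=1$ to $\mathbb Ee^{\Lambda_U(sV)}$, gives
$$k\log\mathbb Ee^{s\langle U,V\rangle}=\mathbb E\Lambda_V(r\bar U)+O(r^4n+ke^{-n}).$$

Let $\Gamma$ be a centered Gaussian vector with the covariance of $U$. That covariance lies between $I$ and $2I$. So $\Gamma$ satisfies (1), and the theorem of [16], applied after whitening, gives a coupling with $\mathbb E|\bar U-\Gamma|^2\le2n/k$. The gradient bound yields
$$|\mathbb E\Lambda_V(r\bar U)-\mathbb E\Lambda_V(r\Gamma)|\le16r^2n/\sqrt k .$$
Finally, $\mathbb Ee^{\Lambda_V(r\Gamma)}=\mathbb Ee^{\Lambda_\Gamma(rV)}$. Two more uses of (6) give
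$$\mathbb E\Lambda_V(r\Gamma)=\tfrac12r^2\Theta+O(r^4n+e^{-n}).$$
After division by $k$, the total error is $O(ks^4n+s^2n/\sqrt k+e^{-n})$, as required. ∎

### C. A lower bound on the tail

In the next two lemmas, $n$ exceeds an absolute constant, $n^{-1/100}\le t\le1/6$, and $0\le z\le1/t$.

**Lemma 3.** *Let $x,y$ be independent with $t$-regular laws and covariances $\Sigma,\Sigma'$. Put $\sigma^2=\operatorname{tr}(\Sigma\Sigma')/n$. If $\sigma\ge t$, then*
$$\mathbb P\big(|\langle x,y\rangle|>z\sigma\sqrt n\big)\ge\frac{t^3}{200}\,e^{-(z+6)^2/2}.$$

*Proof.* Let $m,m'$ be the means, and put
$$u=\sqrt t(x-m),\quad v=\sqrt t(y-m'),\quad U=u+Z,\quad V=v+Z'.$$
With $\Theta$ as in Lemma 2,
$$\Theta=n+\mathbb E|u|^2+\mathbb E|v|^2+t^2\sigma^2n .$$

*Step 1: remove the linear terms.* By (3), with probability at least $1/2$ we have both $\big||u|^2-\mathbb E|u|^2\big|\le8\sqrt n$ and $|\langle x-m,m'\rangle|\le2\sqrt{n/t}$. Divide the latter range into at most $5t^{-3/2}$ intervals of length at most $t\sqrt n$. We obtain an event $E_1$ for $x$, of probability at least $t^{3/2}/10$, on which the norm bound holds and $\langle x-m,m'\rangle$ lies in one such interval. Define $E_2$ for $y$ in the same way.

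Let $E=E_1\cap E_2$ and $\zeta=\langle u,v\rangle/(t\sigma\sqrt n)$. Then $\mathbb P(E)\ge t^3/100$. There is a constant $b$ such that
$$\big|\langle x,y\rangle/\sqrt n-b-\sigma\zeta\big|\le t\le\sigma\quad\text{on }E. \tag{7}$$

*Step 2: condition on $E$.* For $|a|\le2t^{-3}n^{-1/2}$, consider the kernel
$$\mathsf k(U,V)=e^{a\langle U,V\rangle-a^2\Theta/2}.$$
It defines a Hilbert–Schmidt operator between the $L^2$ spaces of $V$ and $U$. Let $s_1\ge s_2\ge\cdots$ be its singular values, and put $\kappa=t^{-8}n^{-1/3}$. Lemma 2 gives $\mathbb E\mathsf k=1+O(\kappa)$. Applied to normalized sums of two independent copies, it also gives
$$\sum_js_j^4=e^{-2a^2\Theta}\,\mathbb Ee^{a\langle U_1+U_2,V_1+V_2\rangle}=1+O(\kappa).$$
Since $s_1\ge\mathbb E\mathsf k$, we get $s_1=1+O(\kappa)$ and $s_2=O(\kappa^{1/4})$.

The leading singular functions $f_1,g_1$ satisfy $\mathbb E\mathsf k\le s_1\,\mathbb Ef_1\,\mathbb Eg_1+s_2$. After a common change of sign, both are therefore within $O(\kappa^{1/8})$ of the constant $1$ in $L^2$. So $\mathsf k-1$ has operator norm $O(\kappa^{1/8})$. Testing it on $\mathbb P(E_1\mid U)$ and $\mathbb P(E_2\mid V)$ gives
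$$\mathbb E[\mathsf k\mid E]=1+O(t^{-3}\kappa^{1/8})=1+O(n^{-1/600}). \tag{8}$$

*Step 3: remove the noise.* Gaussian integration gives
$$\mathbb E_{Z,Z'}e^{a\langle U,V\rangle}=(1-a^2)^{-n/2}\exp\frac{a\langle u,v\rangle+a^2(|u|^2+|v|^2)/2}{1-a^2}.$$
Given $|\lambda|\le2/t$, choose $a\in(-1,1)$ with $a/(1-a^2)=\lambda/(t\sigma\sqrt n)$. This $a$ lies in the range of Step 2. On $E$,
$$\log\mathbb E_{Z,Z'}\mathsf k=\lambda\zeta-\lambda^2/2+O(a^2\sqrt n+a^4n+a^2\lambda^2).$$
The error tends to zero uniformly. By (8),
$$0.99\,e^{\lambda^2/2}\le\mathbb E[e^{\lambda\zeta}\mid E]\le1.01\,e^{\lambda^2/2}\qquad(|\lambda|\le2/t). \tag{9}$$

*Step 4: tilt.* Take $\lambda=z+4$, and tilt the conditional law by $e^{\lambda\zeta}$. By (9) at $\lambda\pm2$ and Markov's inequality, the tilted probability of $|\zeta-\lambda|>2$ is less than $0.3$. Undoing the tilt gives
$$\mathbb P(\zeta\ge z+2\mid E)\ge\tfrac12e^{-\lambda^2/2-2\lambda}\ge\tfrac12e^{-(z+6)^2/2}.$$
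The same bound holds for $-\zeta$. Use the tail with the sign of $b$, and apply (7). ∎

**Lemma 4.** *Let $w$ be a finitely supported probability measure on $\mathbb B$, and let $\beta\ge t$. Suppose that every ball of radius $\sqrt{(\beta+2t)n}$ has mass less than $e^{-3tn}$. Then independent $x,y\sim w$ satisfy*
$$\mathbb P\big(|\langle x,y\rangle|>z\beta\sqrt n\big)\ge\frac{t^6}{800}\,e^{-(z+6)^2/2}.$$

*Proof.* Apply Lemma 1 and keep the pieces with $D(\nu_u\|w)\le2tn$. They have total weight at least $1/2$.

Each of them has $\operatorname{tr}\Sigma_u>(\beta+t)n$. Otherwise, by (3), the ball $B$ of the stated radius about its mean would have $\nu_u(B)\ge3/4$. The inequality
$$D(\nu_u\|w)\ge\nu_u(B)\log\frac1{w(B)}-\log2$$
would then give $w(B)\ge e^{-3tn}$.

Choose two retained pieces independently, in proportion to their weights. If $\bar\Sigma$ is the average of their covariances, then
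$$\mathbb E\sigma^2=\operatorname{tr}(\bar\Sigma^2)/n\ge(\operatorname{tr}\bar\Sigma/n)^2\ge\beta^2+t^2 .$$
By (3), $\sigma^2\le1/t$. Hence $\sigma\ge\beta$ with probability at least $t^3$. Such pairs have weight at least $t^3/4$ in $w\otimes w$, and Lemma 3 applies to each of them. ∎

### D. The covering algorithm

All estimates below hold once $R$ is large in terms of $\gamma$. The hypotheses give $\log\rho\le\log^2R$. We may assume that $\mathcal F_\theta$ is nonempty. The Welch bound then gives $\theta\sqrt{2\log\rho}\ge2^{-1/2}$, so $\theta\ge1/(2\log R)$. Set
$$t=R^{-\gamma/200},\quad \delta=\log^{-3}R,\quad z=\sqrt{(2-\gamma)\log\rho},\quad \beta=\frac{\theta\sqrt{2\log\rho}+2\sqrt\delta}{z}.$$
Then $\beta=(1+o(1))(1-\gamma/2)^{-1/2}\theta$, and therefore
$$\sqrt{\beta+2t}+2\delta\le\sqrt{(1+\gamma)\theta}. \tag{10}$$
These parameters are admissible in Lemma 4, and its lower bound is at least
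$$p=\rho^{-1+\gamma/4}.$$

Let $\Omega=\delta\mathbb Z^n\cap\mathbb B$, so that $|\Omega|+1\le R^n$. Call $x,y\in\Omega$ *adjacent* if $|\langle x,y\rangle|>z\beta\sqrt n$. Loops are allowed.

*Rounding.* Given $\Phi\in\mathcal F_\theta$, round the coordinates of $(1-\delta)\sqrt n\,\phi_i$ to neighboring multiples of $\delta$, independently and without bias. The resulting $x_i$ lies in $\Omega$, and $|x_i-\sqrt n\,\phi_i|\le2\delta\sqrt n$.

For $i\ne j$, apply Hoeffding's inequality first to the rounding of column $i$ and then to that of column $j$. It shows that $x_i,x_j$ are adjacent with probability at most $4e^{-2/\delta}\le\rho^{-2}$. Fix a rounding with at most $n^2$ adjacent ordered pairs of distinct indices.

Call an index *exceptional* if it has more than $n$ adjacent partners. There are at most $n$ exceptional indices. Let $S\subset\Omega$ be the set of points $x_i$ with $i$ not exceptional. Each point of $S$ is adjacent to at most $n$ other points of $S$.

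*The algorithm.* Give every point of $\Omega$ weight $1$, and let $J=\varnothing$. While the total weight is at least $2^{-n}$, let $w$ be the normalized weights and do the following. All choices follow a fixed rule that depends only on $w$.

1. If some ball of radius $\sqrt{(\beta+2t)n}$ has $w$-mass at least $e^{-3tn}$, record its center and set all weights in it to zero.
2. Otherwise, Lemma 4 provides a point $y$ of positive weight whose neighbors have $w$-mass at least $p$. Set the weight of $y$ to zero. If $y\in S$, also add $y$ to $J$ and halve the weights of its neighbors.

Each step removes a point from the support, so the algorithm stops. While a point of $S$ has positive weight, that weight is halved at most $n$ times and so stays at least $2^{-n}$. At the end, therefore, every point of $S$ belongs to $J$ or to a recorded ball.

Put $A=\log|\Omega|+n$. A step of the first kind multiplies the total weight by at most $1-e^{-3tn}$. So at most $1+Ae^{3tn}$ centers are recorded. Each addition to $J$ multiplies the total weight by at most $1-p/2$. So
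$$|J|\le1+2A/p\le5N\rho^{-\gamma/4}\log R .$$

*Counting.* The set $J$ determines the whole run, because a queried point lies in $S$ exactly when it lies in $J$. The number of choices for $J$ and for the set of exceptional points is at most
$$\exp\big((5N\rho^{-\gamma/4}\log R+n)\,n\log R\big)\le e^{tnN}.$$
For each choice, list the recorded centers, the points of $J$ and the exceptional points. This list has at most $e^{4tn}$ members, and every $x_i$ is within $\sqrt{(\beta+2t)n}$ of one of them.

Let $\mathcal M$ consist of all matrices whose columns come from one such list, divided by $\sqrt n$ and projected onto the unit ball. The projection does not increase distances to unit vectors. Then
$$|\mathcal M|\le e^{5tnN}\le\exp\big(nNR^{-\gamma/300}\big),$$
and (10) gives the required radius. ∎

## IV. The Proofs of Theorems 2 and 3

### A. Upper bounds in Theorem 2

Apply Theorem 1 with squared radius $r=(1+\gamma)\theta$, and let $\gamma\to0$ at the end.

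For (a), suppose that a ball of radius $\sqrt r$ covers a fraction $q$ of the unit sphere. Multiply the covered points by all scalars in $[1-1/n,1]$. The resulting set has at least $q/2$ times the volume of the unit ball, and it lies in a ball of radius $\sqrt r+1/n$. So $q\le2(\sqrt r+1/n)^n$. Raise this to the power $N$ and sum over $\mathcal M$.

For (b), the expansion
$$1-\operatorname{ent}(v)=\frac1{\log2}\sum_{k\ge1}\frac{(1-v)^k}{2k(2k-1)}$$
shows that $\operatorname{ent}$ is increasing and concave. Choose a sign vector uniformly from those in a ball of radius $\sqrt{rn}$. Its coordinate variances sum to at most $rn$. By subadditivity of entropy, the ball contains at most $2^{n\operatorname{ent}(\min(r,1))}$ sign vectors. This also proves the count in Remark 1.

For (c), the Gaussian maximal inequality gives
$$\mathbb E\max_{\Phi\in\mathcal F_\theta}\langle\Phi,G\rangle\le\sqrt{2(N/n)\log|\mathcal M|}+\sqrt r\,N=(\sqrt r+o(1))N .$$

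### B. Lower bounds in (a) and (c)

Fix $0<\vartheta<\theta$ and a small constant $\delta>0$. Let $d$ be the power of two in $(\delta n/2,\delta n]$, and let $k=\lceil\log N/\log d\rceil$. Then $k=o(\sqrt{\log\rho})$. Indeed, $k\le3$ if $N\le n^2$, and otherwise
$$k^2=O(\log^2N/\log^2n)=o(\log\rho).$$

Consider the $d^k$ vectors $\big((-1)^{\operatorname{Tr}f(\xi)}\big)_{\xi\in\mathbb F_d}$, where $f(\xi)=\sum_{j=1}^kc_j\xi^{2j-1}$ with $c_j\in\mathbb F_d$. By the Carlitz–Uchiyama bound [7], their pairwise inner products are at most $(2k-2)\sqrt d$ in absolute value. Choose $N$ of them, $u_1,\dots,u_N$. Place the unit vectors $e_i=u_i/\sqrt d$ in the first $d$ coordinates of $\mathbb R^n$. Their coherence is $o(\mu_*)$.

Let $\Delta=\operatorname{diag}(\delta I_d,\sqrt\vartheta\,I_{n-d})$. We choose $y_1,\dots,y_N$ in turn, with $y_i$ in the set $K_i$ of all $y$ satisfying
$$|\langle\Delta y,e_j\rangle|\le\delta\mu_*\quad(j\le N),\qquad |\langle\Delta y,\Delta y_j\rangle|\le\vartheta\sqrt{1+\delta}\,\mu_*\quad(j<i), \tag{11}$$
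$$\big||y|^2-1\big|\le\delta,\qquad \sum_{l\le d}y(l)^2\le2\delta . \tag{12}$$

Under $\mathcal N(0,I/n)$, each constraint in (11) fails with probability at most $1/(\rho\sqrt{\log\rho})$. Šidák's inequality [19] states that an intersection of symmetric slabs has Gaussian measure at least the product of their measures. So (11) holds with probability at least $e^{-4n/\sqrt{\log\rho}}$. Condition (12) fails with probability $e^{-\Omega_\delta(n)}$. Hence $K_i$ has Gaussian measure $e^{-o(n)}$, uniformly over all earlier choices.

Put $x_i=\sqrt{1-\vartheta}\,e_i+\Delta y_i$. Then $|x_i|=1+O(\delta)$, and
$$|\langle x_i,x_j\rangle|\le(\vartheta+O(\delta))\mu_*\qquad(i\ne j).$$
For small $\delta$, the normalized vectors form a member of $\mathcal F_\theta$.

For (a), let $v_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball. On $K_i$ the Gaussian density is at most $(n/2\pi)^{n/2}e^{-(1-\delta)n/2}$. Thus $\operatorname{vol}K_i\ge e^{-\delta n}v_n$. By Fubini's theorem, the tuples $(x_i)$ fill a volume of at least
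$$\big(\delta^{\delta n}\vartheta^{n/2}e^{-\delta n}v_n\big)^N .$$
Polar coordinates bound the same volume by $\mathbb P(\Phi\in\mathcal F_\theta)\,(e^{O(\delta n)}v_n)^N$. Let $\delta\to0$ and then $\vartheta\to\theta$.

For (c), take $y_i$ to be a nearest point of $K_i$ to the column $g_i$ of $G$. The set $K_i$ is independent of $g_i$, so Gaussian concentration gives $\mathbb E|y_i-g_i|^2=o(1)$ uniformly in $i$. Therefore
$$\mathbb E\big\langle x_i/|x_i|,\,g_i\big\rangle=\operatorname{tr}\Delta/n+O(\delta)=\sqrt\vartheta+O(\delta).$$
Take the same limits.

### C. The lower bound in (b)

We use the rounding theorem obtained by combining [20] and [21]. Given $q\ge k'$ linear forms on $\mathbb R^{k'}$ with coefficients in $[-2,2]$, every point of $[-1,1]^{k'}$ can be rounded to a sign vector so that each form changes by $O\big(\sqrt{k'\log(2q/k')}\big)$.

Fix $0<\vartheta<\theta$ and $0<\gamma<(\theta-\vartheta)/5$. Then take a sufficiently small constant $\omega>0$. Use the vectors $u_i$ above with $\delta=\omega^6$. Form $m_i\in\mathbb R^n$ by concatenating $\lfloor n/d\rfloor$ copies of $\sqrt{1-\vartheta}\,u_i$ and padding with zeros. The $m_i$ span a space $\mathcal S$ of dimension at most $\delta n$, and $|\langle m_i,m_j\rangle|=o(n\mu_*)$ for $i\ne j$.

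We choose sign vectors $x_i=m_i+a_i$ in turn, subject to
$$\begin{aligned}|a_i|^2&\le(\vartheta+\gamma)n,\\ |\langle a_i,a_j\rangle|&\le(\vartheta+2\gamma)n\mu_*&&(j<i),\\ |\langle a_i,m_j\rangle|&\le\gamma n\mu_*&&(j\le N).\end{aligned} \tag{13}$$
These conditions put $(x_i/\sqrt n)$ in $\mathcal F_\theta$. It suffices to find $2^{(\operatorname{ent}(\vartheta)-\gamma)n}$ choices at every step, and then to let $\vartheta\to\theta$.

*A constrained walk.* Fix $i$ and write $m=m_i$. Let $Y$ be a Brownian motion in $\mathbb R^n$ started at $m$. Up to time $T=1/\omega$, define $X$ by $X(0)=m$ and $dX=P\,dY$, where $P$ is as follows.

A coordinate *freezes* when it reaches $\pm1$. An index $j<i$ becomes *tight* when $|\langle X-m,a_j\rangle|$ first reaches $(\vartheta+\gamma)n\mu_*$. The matrix $P$ is the orthogonal projection onto the vectors that vanish on frozen coordinates and are orthogonal to $\mathcal S$ and to the first $\lfloor\delta n\rfloor$ tight vectors $a_j$. It changes only finitely often, so $X$ is well defined.

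*Comparison with independent coordinates.* Let $Q$ project onto the unfrozen coordinates, and put $\mathcal E(s)=\int_0^s(P-Q)\,dY$. Until coordinate $l$ freezes, $X_l=Y_l+\mathcal E_l$. Call $l$ *displaced* if $\sup_{s\le T}|\mathcal E_l(s)|>\omega$. Since $Q-P$ is a projection of rank at most $2\delta n$, Doob's inequality bounds the expected number of displaced coordinates by
$$8\delta nT/\omega^2=8\omega^3n .$$

Let $\tau_l$ be the exit time of $Y_l$ from $(-1-\omega,1+\omega)$, and let $y_l\in\{\pm1\}$ be the side of exit. These pairs are independent across $l$, with
$$\mathbb E\tau_l=(1+\omega)^2-m(l)^2,\qquad \mathbb Ey_l=m(l)/(1+\omega).$$
A coordinate that is not displaced stays unfrozen for time at most $\min(\tau_l,T)$. It ends at $X_l(T)=y_l$ unless $\tau_l>T$, or $Y_l$ visits both $\pm(1-\omega)$ before $\tau_l$. These two events have probabilities at most $4\omega$ and $\omega$.

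By Markov's and Hoeffding's inequalities, and because $N=e^{o(n)}$, the following hold together with probability at least $3/4$:

- Only $O(\omega^3n)$ coordinates are displaced, and $X(T)$ agrees with $y$ outside $O(\omega n)$ coordinates.
- $|y-m|^2\le(\vartheta+O(\omega))n$.
- $\sum_la_j(l)^2\min(\tau_l,T)\le\vartheta|a_j|^2+O(\omega n)$ for all $j<i$.

*Few constraints become tight.* We have $P\preceq Q$, and the displaced coordinates contribute at most $4T$ each to a quadratic variation. So on the event above, each martingale $\langle X-m,a_j\rangle$ has quadratic variation at most
$$\big(\vartheta(\vartheta+\gamma)+O(\omega)\big)n\le\frac{(\vartheta+\gamma)^2n}{1+c},$$
for some $c=c(\vartheta,\gamma)>0$. By the exponential martingale inequality, the expected number of tight indices on this event is at most $2N\rho^{-1-c}=o(n)$.

With probability at least $1/2$, then, the event holds and at most $\delta n$ indices become tight. Each of those is held at its threshold. Hence $|\langle X(T)-m,a_j\rangle|\le(\vartheta+\gamma)n\mu_*$ for all $j<i$, and $X(T)-m\perp\mathcal S$.

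*Rounding and counting.* Round the $O(\omega n)$ unfrozen coordinates, using the at most $2N$ forms $a_j$ and $m_j$. Each form changes by $O(\sqrt\omega\,n\mu_*)$. The resulting sign vector satisfies (13) and is within Hamming distance $O(\omega n)$ of $y$.

The coordinates of $y$ are independent, and each has entropy at least $\operatorname{ent}(\vartheta)$ bits. On an event of probability $1/2$, the vector $y$ therefore takes at least $2^{(\operatorname{ent}(\vartheta)-o(1))n}$ values. Dividing by the size $2^{h_2(O(\omega))n}$ of a Hamming ball gives the required number of choices. This completes the proof of Theorem 2. ∎

### D. The proof of Theorem 3

Apply Theorem 1 with $\theta=1-\gamma$. For each $\Phi\in\mathcal F_{1-\gamma}$ there is $M\in\mathcal M$ with $\|\Phi-M\|_F^2\le(1-\gamma^2)N$. This $M$ is nonzero, and
$$\langle\Phi,M\rangle\ge\tfrac12\big(\gamma^2N+\|M\|_F^2\big)\ge\gamma\sqrt N\,\|M\|_F .$$
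For fixed $M$, the function $g\mapsto\langle\mathcal A(g),M\rangle$ is centered and $L\|M\|_F/\sqrt n$-Lipschitz. Gaussian concentration and a union bound give
$$\mathbb P\big(\mathcal A(g)\in\mathcal F_{1-\gamma}\big)\le\exp\Big(nNR^{-\gamma/300}-\frac{\gamma^2nN}{2L^2}\Big).$$
Since $L^2\le R^{\gamma/500}$, the first term in the exponent is at most half of the second for large $R$. ∎

## V. Conclusion

When $N/n\to\infty$ and $\log N=o(\log^2n)$, coherence $\theta\mu_*$ leaves exactly a fraction $\theta$ of each vector's energy free, for every fixed $0<\theta\le1$. In this range, QEFs whose tolerance is a bounded multiple of the Welch bound keep only a vanishing fraction, and centered algorithms with a small Lipschitz constant almost never find them. Three problems remain open here: the entropy at bounded redundancy, the exact covering radius of QEFs, and the validity of the law for larger $N$.
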